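# Heavy-Tailed Limits for Unperturbed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed limits of gradient methods have been derived from an outside source of fluctuations: minibatch sampling, injected noise or, in the work of Lim, Wan and Şimşekli, an auxiliary chaotic map. We prove that full-batch gradient descent (GD) with a constant step-size needs no such source. (i) For two-layer sine networks trained on high-dimensional inputs with the square loss and small weight decay, the rescaled first-layer weights converge to a stochastic differential equation (SDE) driven by a symmetric $\alpha$-stable Lévy process. The index depends only on the step-size, the width and the sample size. Small step-sizes give Brownian motion, and larger ones give every $\alpha\in(0,2)$. (ii) The mechanism is that the chaotic first layer makes the output layer follow stochastic gradient descent with independently resampled features. (iii) Heavy tails can also be permanent and robust. For an open set of step-sizes and smooth dissipative losses on the plane, almost every orbit starting outside the unit disc has the same limiting empirical distribution, and this distribution has a power-law tail.

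## 1 Introduction

A model with parameter $x$ is usually trained by minimizing a regularized empirical risk $\mathcal L$. The basic method is GD,
$$x_{k+1}=x_k-\eta\nabla\mathcal L(x_k),\qquad k=0,1,2,\dots,\tag{1}$$
in which nothing is random except $x_0$. For large step-sizes $\eta$, this recursion is often unstable [CKL+21] and can be chaotic [KT20, LM25]. Stochastic GD (SGD), for its part, displays heavy tails, which has led to its modelling by Lévy-driven SDEs [SSG19]. These tails have been explained by multiplicative minibatch noise [GSZ21, HM21, DM24]. It is natural to ask whether the chaos of (1) can produce them without any noise.

Lim, Wan and Şimşekli [LWS22] studied a controlled version of this question. They perturb (1) by the output of an independent intermittent map and obtain a Lévy-driven limit through the homogenization theory of [GM13, CFKM20]. There the tail index is a parameter of the auxiliary map, chosen by the user. For (1) itself, the closest work is that of Kong and Tao [KT20]. They relate GD on multiscale losses, including those of networks with periodic activations, to a recursion with *bounded additive* noise, assuming that suitable invariant distributions exist and converge. Heavy tails without gradient noise are also studied in [KPD+24], for the spectra of weight matrices. To our knowledge, no Lévy-driven SDE limit has been proved for unperturbed GD.

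Our main contributions are as follows.

- We prove that plain GD on a two-layer network converges to a Lévy-driven SDE (Theorem 4.1), and we relate the tail index to the step-size (Proposition 4.1).
- We couple this deterministic dynamics to SGD with independent features, over a number of steps polynomial in the input dimension (Theorem 4.2). No ergodicity is assumed.
- We exhibit an open set of smooth losses and step-sizes for which the long-run distribution of GD has a power-law tail (Theorem 4.3). Here the only limit taken is in time.

These results describe the chaotic phase of training, in which the loss keeps fluctuating. We make no claim about test performance.

## 2 Preliminaries and Technical Background

**Notation.** Superscripts denote components, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. The sine acts entrywise. Positive constants $C$ may change from line to line.

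**Stable processes.** A Lévy process $\mathrm L$ is *symmetric $\alpha$-stable* if $\mathbb E e^{i\langle\vartheta,\mathrm L_t\rangle}=e^{-t\Psi(\vartheta)}$, where $\Psi$ is real and $\Psi(r\vartheta)=|r|^\alpha\Psi(\vartheta)$. It is *nondegenerate* if $\Psi(\vartheta)>0$ for all $\vartheta\ne0$. For $\alpha=2$ it is a Brownian motion.

**Random affine recursions.** Let $(A_k,b_k)$ be bounded and i.i.d. in $GL_m(\mathbb R)\times\mathbb R^m$, and put
$$\Lambda(s)=\lim_{k\to\infty}\big(\mathbb E\|A_k\cdots A_1\|^s\big)^{1/k}.$$
We use the following form of Kesten's theorem [Kes73].

**Theorem 2.1** ([GL16, Theorems A and C]). *Suppose that $\|A_1^{-1}\|$ has a finite moment of some positive order. Suppose that the semigroup generated by the support of $A_1$ preserves no finite union of nonzero proper subspaces, and contains a matrix with a simple dominant eigenvalue. If $m=1$, suppose that $\log|A_1|$ has a density.*

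*(a) $\Lambda$ is strictly convex. For each $s>0$ there is a positive continuous $s$-homogeneous function $e_s$ on $\mathbb R^m\setminus\{0\}$ with $\mathbb E\,e_s(A_1v)=\Lambda(s)e_s(v)$.*

*(b) Suppose also that $\Lambda(\kappa)=1$ for some $\kappa>0$, and that the maps $v\mapsto A_1v+b_1$ have no common fixed point. Then the stationary solution of $\bar c_{k+1}=A_k\bar c_k+b_k$ satisfies*
$$r^\kappa\,\mathbb P(\bar c_0/r\in\cdot)\to\nu\qquad(r\to\infty),$$
*weakly outside every ball centred at $0$. The measure $\nu$ is the product of a nonzero finite measure on the sphere and $r^{-\kappa-1}dr$, and it is invariant under the Markov kernel $v\mapsto A_1v$.*

## 3 Gradient Descent on Two-Layer Sine Networks

Fix a sample size $n$, a width $m$ and labels $y\in\mathbb R^n\setminus\{0\}$. The inputs are the rows of $Z\in\mathbb R^{n\times d}$. The network with first layer $W\in\mathbb R^{d\times m}$ and output layer $c\in\mathbb R^m$ has the objective
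$$\mathcal L(c,W)=\tfrac12|\sin(ZW)c-y|^2+\tfrac\lambda2\big(|c|^2+|W|^2\big).\tag{2}$$
We run (1) on both layers with one fixed step-size $\eta$. The initial entries of $W$ and $c$ are independent centred Gaussians with variances $1/d$ and $1/m$. We write the weight decay as $\lambda=1/(\eta N)$ and let $N,d\to\infty$.

**Assumption 1.** $\Gamma_d:=ZZ^T/d$ converges to a positive definite matrix $\Gamma$.

For inputs with independent standard Gaussian entries, this holds almost surely with $\Gamma=I$. The curvature in $W$ is of order $d$, so any fixed $\eta$ is a large step-size for the first layer.

To describe the limit, let $(U_k)_{k\in\mathbb Z}$ be i.i.d. and uniform on $[0,2\pi)^{n\times m}$, and put $\Phi_k=\sin U_k$. SGD for least squares, with fresh features $\Phi_k$ at each step, reads
$$\bar c_{k+1}=A_k\bar c_k+\eta\Phi_k^Ty,\qquad A_k=I-\eta\Phi_k^T\Phi_k.\tag{3}$$
Let $\Lambda_\eta$ be the corresponding function $\Lambda$. We define $\alpha(\eta)$, when it exists, as the unique positive solution of
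$$\Lambda_\eta(2\alpha)=1.$$

**Assumption 2.** Either $\alpha:=\alpha(\eta)$ exists and lies in $(0,2)$, or $\Lambda_\eta(4)<1$, in which case we set $\alpha:=2$.

Only the component of $W$ in the span of the inputs feels the data. We therefore study
$$X_k=PW_k/\varrho\in\mathbb R^{n\times m},\qquad P=(ZZ^T)^{-1/2}Z,\qquad \varrho=d^{1/2}N^{1/\alpha}.$$
To obtain a general drift, we allow an extra term $\lambda\varrho^2h(PW/\varrho)$ in (2). Here $h$ is any $C^3$ function with bounded second and third derivatives. The choice $h=0$ is ordinary training with weight decay.

## 4 Theoretical Analysis

We state the scaling limit in Subsection 4.1 and explain its mechanism in Subsection 4.2. Subsection 4.3 concerns a fixed loss and infinite time.

### 4.1 Superdiffusive Limit for GD

**Theorem 4.1** (Lévy limit). *Under Assumptions 1 and 2, there is $K=K(\eta,n,m)$ with the following property. As $N\to\infty$ with $d\ge N^K$, the process $(X_{\lfloor Nt\rfloor})_{t\ge0}$ converges in distribution to the solution of*
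$$\mathrm dX_t=-\big(X_t+\nabla h(X_t)\big)\,\mathrm dt+\eta\,\Gamma^{1/2}\,\mathrm d\mathrm L_t,\qquad X_0=0,\tag{4}$$
*where $\mathrm L$ is a nondegenerate symmetric $\alpha$-stable process in $\mathbb R^{n\times m}$. The convergence holds for finite-dimensional distributions and in $L^1([0,T])$ for every $T$.*

*Moreover, for each $t>0$, the output layer $c_{\lfloor Nt\rfloor}$ converges in distribution to the stationary solution $\bar c_0$ of (3). If $\alpha<2$, then $\mathbb P(|\bar c_0|>r)\sim Cr^{-2\alpha}$.*

Equation (4) is a Lévy-driven gradient flow with additive noise, of the kind postulated for SGD in [SSG19] and obtained by external forcing in [LWS22]. For $\alpha<2$, the exponent $\Psi$ of $\mathrm L$ is given by (10) in the Appendix. The index $\alpha$ does not depend on the inputs or the labels.

**Proposition 4.1** (Tail index). *For all $n$ and $m$:*

*(i) $\Lambda_\eta(4)<1$ for small $\eta$.*

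*(ii) The function $\alpha(\eta)$ has an open domain, is continuous, and takes every positive value.*

*(iii) Put $\eta_1=8/(2n+2m-1)$. Then $\alpha(\eta_1)=1$. On its domain, $\alpha(\eta)>1$ for $\eta<\eta_1$ and $\alpha(\eta)<1$ for $\eta>\eta_1$.*

*(iv) If $m=1$, then $\alpha(\eta')<\alpha(\eta)$ whenever $\eta'>\eta$ are in the domain and $\alpha(\eta)\ge1/2$.*

Thus every such network has a nonempty open set of step-sizes with a heavy-tailed limit.

### 4.2 Implicit Randomness of GD

**Theorem 4.2** (Coupling with SGD). *Under Assumptions 1 and 2, there is $K=K(\eta,n,m)$ such that the following holds for each $T$ and $d\ge N^K$. GD and the i.i.d. sequence $(U_k)$ can be defined on one probability space, with $(U_k)$ independent of $c_0$, so that with probability at least $1-C/N$,*
$$\operatorname{dist}\big(ZW_k-U_k,\ 2\pi\mathbb Z^{n\times m}\big)\le Cd^{-1/2}\qquad\text{for all }1\le k\le TN.$$

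The theorem explains the heavy tails. Chaos in the first layer resamples the features, so the output layer follows (3) and acquires Kesten's tail index $2\alpha$. The gradient of the first layer is quadratic in $c$, so it has tail index $\alpha$, and its sums become a Lévy flight.

The difficulty is that the influence runs both ways. The strength of the chaos depends on the heavy-tailed variable $c$, and the expansion fails wherever the Hessian degenerates.

### 4.3 Permanent Heavy Tails for an Open Set of Losses

Theorem 4.1 leaves open whether heavy tails can persist forever on one loss. We now show that they can.

For $\epsilon>0$, let $\mathcal B_\epsilon$ be the space of $C^3$ functions on $\mathbb R^2\cong\mathbb C$ of the form
$$\mathcal L(re^{i\theta})=r^2\big(g(\theta)+r^{-\epsilon}g_1(\theta,\log r)\big)\qquad(r\ge1),$$
with $g$ and $g_1$ bounded in $C^3$. The norm is the sum of the $C^3$ norms of $g$, of $g_1$, and of $\mathcal L$ on the unit disc. These losses have Lipschitz gradients. They are coercive and dissipative if $g>0$.

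Far from the origin, a GD step multiplies $x$ by approximately $\zeta(\theta)=1-2\eta g(\theta)-i\eta g'(\theta)$. We put
$$f(\theta)=\theta+\arg\zeta(\theta),\qquad \Lambda_{\mathcal L,\eta}(\beta)=\lim_{k\to\infty}\Big(\int\prod_{j<k}|\zeta(f^j\theta)|^\beta\,d\theta\Big)^{1/k}.$$

**Theorem 4.3** (Heavy-tailed long-run distribution). *For every $\kappa_0>0$ there are $\epsilon>0$ and a nonempty open set $\mathcal U\subset\mathcal B_\epsilon\times(0,\infty)$ such that, for each $(\mathcal L,\eta)\in\mathcal U$:*

*(i) $g>0$, and $\Lambda_{\mathcal L,\eta}(\kappa)=1$ has a unique positive root $\kappa$. This root is continuous on $\mathcal U$ and takes the value $\kappa_0$.*

*(ii) There is a probability measure $\pi$ such that $\frac1k\sum_{j<k}\delta_{x_j}\to\pi$ weakly, for Lebesgue-almost every $x_0$ with $|x_0|\ge1$.*

*(iii) $C^{-1}r^{-\kappa}\le\pi(|x|>r)\le Cr^{-\kappa}$ for all $r\ge1$.*

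This is a noise-free counterpart of the heavy-tail theorems of [GSZ21, HM21], with the direction of the iterate in the role of the minibatch. Exponents defined by such equations are familiar for chaotically driven systems [PG91, Kel14]. Here the system is a gradient map, and the radius and direction influence each other.

## 5 A Worked Example

Take $n=m=1$, so that $\Lambda_\eta(s)=\mathbb E|1-\eta\sin^2U|^s$. For $\eta\ge1$ we have $\mathbb E\log|1-\eta\sin^2U|=\log(\eta/4)$, so $\alpha(\eta)$ exists exactly for $2<\eta<4$. The equation $\Lambda_\eta(4)=1$ reduces to $35\eta^3-160\eta^2+288\eta-256=0$, with root $\eta_2\approx2.42$.

| Step-size | Driving process in (4) |
|---|---|
| $0<\eta<\eta_2$ | Brownian |
| $\eta_2<\eta<8/3$ | stable, $1<\alpha<2$ |
| $\eta=8/3$ | Cauchy |
| $8/3<\eta<4$ | stable, $0<\alpha<1$ |

## 6 Conclusion

We have shown that the chaos of GD is by itself enough to produce Lévy-driven limits and power-law distributions. The network result uses a periodic activation and a dimension that grows with the time horizon, and we have not optimized $K$. Theorem 4.3 has no such restriction on the horizon, but its losses are perturbations of a constructed example. The infinite-time behavior of a fixed network remains open, as does the effect of these tails on generalization.

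# Appendix

## A Overview

- Section B studies the recursion (3) and proves Proposition 4.1.
- Section C proves Theorem 4.2. It uses Dolgopyat's standard pairs [Dol04] in a regime of strong expansion, as [BDZ20] does for the standard map.
- Section D proves Theorem 4.1. Its telescoping argument is in the spirit of [BJMW11].
- Section E proves Theorem 4.3. It is independent of the other sections and has its own notation.

In Sections B–D, constants do not depend on $N$ or $d$, and $N$ is large.

## B Tail Index: Proof of Proposition 4.1

**Lemma B.1.** *Let $Q$ be a polynomial of degree at most $l$ in the entries of $\Phi_1$, with a coefficient of modulus at least $1$. Then $\mathbb P(|Q(\Phi_1)|\le t)\le Ct^{1/(3l)}$, where $C=C(n,m,l)$.*

*Proof.* By the Remez inequality of [BG73], the set $\{|Q|\le t\}\cap[-1,1]^{n\times m}$ has Lebesgue measure at most $C(t/\sup|Q|)^{1/l}\le Ct^{1/l}$. The density of $\Phi_1$ lies in $L^{3/2}$, so Hölder's inequality gives the claim. ∎

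**Lemma B.2.** *For every $\eta>0$, the recursion (3) satisfies the standing hypotheses of Theorem 2.1 and has no common fixed point.*

*Proof.* The polynomial $\det A_1$ has constant term $1$, so Lemma B.1 gives a moment of $\|A_1^{-1}\|$.

Matrices $\Phi$ with one nonzero row show that the support of $A_1$ contains $I-\eta vv^T$ for all small $v$. The map $v\mapsto\langle v,x\rangle v$ has Jacobian $2\langle v,x\rangle^m$. Hence the orbit of any $x\ne0$ has nonempty interior, and lies in no finite union of proper subspaces. Taking $v$ along the axes $2,\dots,m$ and multiplying gives a matrix with simple dominant eigenvalue $1$. If $m=1$, then $\log|A_1|$ has a density.

A common fixed point $x$ would satisfy $\Phi^T(\Phi x-y)=0$ identically in $\Phi$. This forces $y=0$. ∎

*Proof of Proposition 4.1.* The entries of $\Phi_1$ are independent and symmetric, with second moment $1/2$ and fourth moment $3/8$. Hence
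$$\mathbb E\,\Phi_1^T\Phi_1=\tfrac n2I,\qquad \mathbb E(\Phi_1^T\Phi_1)^2=\tfrac n8(2n+2m-1)I.$$
So $\mathbb EA_1^TA_1$ is scalar, and $\Lambda_\eta(2)=1-n\eta(1-\eta/\eta_1)$. Strict convexity and $\Lambda_\eta(0)=1$ give (iii).

For small $\eta$ we have $\|A_1\|\le1$, so $\Lambda_\eta\le1$. Strict convexity then gives $\Lambda_\eta(s)<1$ for all $s>0$, which proves (i).

Fix $s>0$ and let $e_s$ be the eigenfunction at step-size $\eta$. If $A_1'$ corresponds to $\eta'$, then $\mathbb Ee_s(A_1'v)/e_s(v)\to\Lambda_\eta(s)$ uniformly in $v$ as $\eta'\to\eta$. Iterating shows that $\Lambda_\eta(s)$ is continuous in $\eta$. It exceeds $1$ for large $\eta$, because $\inf_{|v|=1}\mathbb E|A_1v|^s\to\infty$. So it equals $1$ for some $\eta$. Since $\Lambda_\eta-1$ changes sign at its positive root, (ii) follows.

If $m=1$ and $s\ge1$, then $\eta\mapsto\Lambda_\eta(s)=\mathbb E|A_1|^s$ is convex and is below $1$ for small $\eta$. It therefore exceeds $1$ beyond the positive step-size at which it equals $1$. This proves (iv). ∎

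From now on, Assumption 2 is in force. We fix
$$\frac{\alpha}{1+\alpha}<\sigma<\min(\alpha,1),\qquad p=2\sigma.$$
Then $\Lambda_\eta(p)<1$, so $\mathbb E\|A_l\cdots A_1\|^p<1$ for some $l$. This inequality survives small perturbations of the factors. By submultiplicativity, there are $\epsilon_0>0$ and $q<1$ such that
$$\Pi_{k,j}:=\sup_{\|E_i\|\le\epsilon_0}\|(A_{k-1}+E_{k-1})\cdots(A_j+E_j)\|\quad\text{satisfies}\quad\mathbb E\,\Pi_{k,j}^p\le Cq^{k-j}.\tag{5}$$
We let $(\bar c_k)$ be the stationary solution of (3). By (5), $\mathbb E|\bar c_0|^p<\infty$.

## C Coupling: Proof of Theorem 4.2

Put $u=ZW$ and $r=\sin(u)c-y$. Let $\xi(c,u)$ and $H(c,u)$ be the gradient and Hessian of $|r|^2/2$ in $u$, so that $\xi^{ij}=r^ic^j\cos u^{ij}$. GD gives the closed system
$$\begin{aligned}c_{k+1}&=F(c_k,u_k):=(1-N^{-1})c_k-\eta\sin(u_k)^Tr_k,\\ u_{k+1}&=S(u_k)-\eta d\,\Gamma_d\,\xi(c_k,u_k).\end{aligned}$$
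Here $S(u)=(1-N^{-1})u-N^{-1}R\nabla h(R^{-1}u)$ with $R=dN^{1/\alpha}\Gamma_d^{1/2}$. The first two derivatives of $S$ are bounded.

We choose
$$a=\frac1{3m+3},\qquad \tau=N^{-2/\min(a,p)},\qquad B=\tau^{-6nm},\qquad \delta=\frac{2\pi}{\lceil\sqrt d\,\rceil},$$
and define $K$ by $N^K=B^{10}$. Then $\delta\le2\pi B^{-5}$.

### C.1 Nondegeneracy

Call $(c,u)$ *regular* if
$$|c|\le1/\tau,\qquad |\det H(c,u)|\ge\tfrac12\tau^{3nm},\qquad \min_j|F^j(c,u)|\ge\tau.$$
On $\{|c|\le C/\tau\}$, the first two derivatives of $F$ and $\xi$, and the gradient of $\det H$, are bounded by $B$. At a regular point, Cramer's rule gives $\|H^{-1}\|\le B$.

**Lemma C.1.** *If $\min_j|c^j|\ge\tau$ and $u$ is uniform modulo $2\pi$, then with probability at least $1-C\tau^a$,*
$$|\det H(c,u)|\ge\tau^{3nm}\qquad\text{and}\qquad\min_j|F^j(c,u)|\ge2\tau.$$

*Proof.* The matrix $H$ is block diagonal, with one block for each row $i$ of $u$. Write $s_j=\sin u^{ij}$ and $v^j=c^j\cos u^{ij}$. The block is $vv^T-r^i\operatorname{diag}(c^js_j)$, and its determinant is
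$$(-r^i)^{m-1}\Big(\prod_jc^j\Big)\Big[y^i\prod_js_j+\sum_jc^j(1-2s_j^2)\prod_{l\ne j}s_l\Big].$$
Both $r^i$ and the bracket are polynomials in $s$ of degree at most $m+1$, and each has $c^1$ as a coefficient. By Lemma B.1, both have modulus at least $\tau^2$ except with probability $C\tau^a$. The determinant of the block then has modulus at least $\tau^{3m}$.

Finally, $F^j$ is quadratic in $\sin u$, and the coefficient of $\sin u^{ij}$ is $\eta y^i$. Apply Lemma B.1 with an $i$ for which $y^i\ne0$. ∎

### C.2 One step of the dynamics

A *cell* is a cube of the grid $\delta\mathbb Z^{n\times m}$. A *standard pair* on a cell $Q$ is the law of $(\gamma(u),u)$, where $u$ has a density $\rho$ on $Q$ and $\gamma:Q\to\mathbb R^m$, with
$$\|D\gamma\|,\ \|D^2\gamma\|\le\delta,\qquad|\nabla\log\rho|\le B.$$
The pair is *good* if the graph of $\gamma$ contains a regular point.

**Lemma C.2.** *Let $(c,u)$ be distributed as a good pair, and let $(c',u')$ be its image under GD.*

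*(i) The law of $u'$ modulo $2\pi$ is within $CB\delta$ of uniform in total variation.*

*(ii) Outside an event of probability $C\tau^a$, either $|c'|>1/\tau$, or the law of $(c',u')$ given the cell of $u'$ is a good pair.*

*Proof.* Let $z$ be a regular point of the graph. Put $M=-\eta d\,\Gamma_dH(z)$ and $\phi(u)=S(u)-\eta d\,\Gamma_d\,\xi(\gamma(u),u)$. On $Q$ we have
$$\|M^{-1}\|\le CB/d,\qquad\|D\phi-M\|\le CdB\delta,\qquad\|D^2\phi\|\le CdB.$$
Thus $\|M^{-1}D\phi-I\|\le CB^2\delta\le1/2$. Since $Q$ is convex, $\phi$ is injective. Its inverse is $(CB/d)$-Lipschitz and has second derivative at most $CB^4/d^2$.

The image of the pair is therefore carried by a graph $\tilde\gamma$ over $\phi(Q)$, with density $\tilde\rho=(\rho/|\det D\phi|)\circ\phi^{-1}$. The chain rule gives
$$\|D\tilde\gamma\|\le CB^2/d,\qquad\|D^2\tilde\gamma\|\le CB^5/d^2,\qquad|\nabla\log\tilde\rho|\le CB^3/d.$$
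All three bounds are smaller than $\delta$.

Tile the space by cubes of side $2\pi$, each a union of cells. If a cube meets $\phi(Q)$ without being contained in it, then its preimage lies within $CB/d$ of $\partial Q$. Since $\rho$ varies by a factor of at most $2$, such cubes have total mass at most $CB/(d\delta)\le CB\delta$. On each cube contained in $\phi(Q)$, the density $\tilde\rho$ is constant up to a factor $1+O(\delta)$, and each cell carries a standard pair. This proves (i).

For (ii), note that $\min_j|F^j(z)|\ge\tau$. By (i), the conclusion of Lemma C.1 holds at $(F(z),u')$ except with probability $C\tau^a$. We have $|c'-F(z)|\le CB\delta$. Replacing $F(z)$ by $c'$ therefore changes $\det H$ and $F$ by at most $CB^2\delta\le\tau^{3nm}/2$. So $(c',u')$ is regular unless $|c'|>1/\tau$. ∎

### C.3 Construction of the coupling

Let $\mathcal F_k$ be generated by $c_0$ and the cells of $u_0,\dots,u_k$. Call time $k$ *good* if the law of $(c_k,u_k)$ given $\mathcal F_k$ is a good pair.

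The columns of $u_0$ are independent $\mathcal N(0,\Gamma_d)$ vectors. So $u_0$ has a bounded density modulo $2\pi$, and the gradient of its log-density is at most $B$ on $\{|u|\le2/\tau\}$. Also $\tau\le\min_j|c_0^j|$ and $|c_0|,|u_0|\le1/\tau$, except with probability $C\tau$. By Lemma C.1, time $0$ is good with probability at least $1-C\tau^a$, with $\gamma\equiv c_0$.

At each step, conditionally on $\mathcal F_k$, we use fresh randomness to couple the cell of $u_{k+1}$ modulo $2\pi$ maximally with a uniformly distributed cell. We then draw $U_{k+1}$ uniformly in the latter cell. Given $\mathcal F_k$ and all earlier auxiliary randomness, $U_{k+1}$ is uniform. Hence $(U_k)_{k\ge1}$ is i.i.d. and independent of $c_0$. We add independent variables $(U_k)_{k\le0}$.

Suppose that the cells agree at times $1,\dots,k-1$. For these times $j$,
$$c_{j+1}=(A_j+E_j)c_j+\eta\Phi_j^Ty+e_j,\qquad \|E_j\|,\ |e_j|\le C/N.$$
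Subtracting (3) and iterating gives
$$|c_k-\bar c_k|\le\Delta_k:=C\,\Pi_{k,1}(1+|c_0|+|\bar c_1|)+\frac CN\sum_{j=1}^{k-1}\Pi_{k,j+1}(1+|\bar c_j|).$$
Each $\Pi$ is independent of the factor it multiplies. By (5) and Minkowski's inequality, or subadditivity if $p\le1$,
$$\mathbb E\Delta_k^p\le C(q^k+N^{-p}).\tag{6}$$

Say that time $k\ge1$ *fails* if it is not good or if its two cells differ. By Lemma C.2, the probability that time $0$ is good and $k$ is the first failure is at most
$$CB\delta+C\tau^a+\mathbb P(|\bar c_k|+\Delta_k>1/\tau)\le C(\tau^a+\tau^p)\le CN^{-2}.$$
Summing over $k\le TN$ proves Theorem 4.2. ∎

## D Homogenization: Proof of Theorem 4.1

Put $\bar\xi_k=\xi(\bar c_k,U_k)$ and $\mathrm L^N_t=N^{-1/\alpha}\sum_{0\le k<\lfloor Nt\rfloor}\bar\xi_k$. The reflection $u\mapsto\pi-u$ preserves the sine and reverses the cosine. Hence, given all the $\Phi_k$, the entries $\bar\xi_k^{ij}$ have fixed moduli and independent symmetric signs.

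### D.1 Convergence of the noise

**Lemma D.1.** *The finite-dimensional distributions of $\mathrm L^N$ converge to those of a nondegenerate symmetric $\alpha$-stable process.*

*Proof.* If $\alpha=2$, then $\mathbb E|\bar c_0|^4<\infty$, and $(\bar\xi_k)$ is a stationary ergodic square-integrable martingale difference sequence. Its covariance is diagonal, and it is positive definite by Lemma B.1. The martingale invariance principle [Bil99, Section 18] gives the claim.

Let $\alpha<2$, and put $\kappa=2\alpha<4$ and $b_N=N^{1/\kappa}$. Fix a step function $\vartheta:[0,T]\to\mathbb R^{n\times m}$ and let $J=\lfloor NT\rfloor$. Averaging over the signs gives
$$\mathbb E\exp\Big(iN^{-1/\alpha}\sum_{k<J}\langle\vartheta(k/N),\bar\xi_k\rangle\Big)=\mathbb E\prod_{k<J}\chi_k,\qquad\chi_k=\prod_{i,j}\cos\big(b_N^{-2}\vartheta^{ij}(k/N)\,\bar\xi_k^{ij}\big).$$
Each $\chi_k\in[-1,1]$ is a function of $(\bar c_k,\Phi_k)$. Put $v_k=(1+|\bar c_k|)/b_N$. Since $\sigma<\kappa<4$, the tail bound in Theorem 2.1 gives
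$$|1-\chi_k|\le C\min(1,v_k^4),\qquad\mathbb E\big[\min(1,v_k^4)(1+v_k^\sigma)\big]\le C/N.\tag{7}$$

*Step 1: loss of memory.* Let $g_j(c)=\mathbb E[\chi_j\cdots\chi_{J-1}\mid\bar c_j=c]$ and $\bar g_j=\mathbb Eg_j(\bar c_j)$. Since $\chi_k$ is bounded and $\xi$ is quadratic in $c$, replacing $\bar c_k$ by $\tilde c$ changes $\chi_k$ by at most
$$Cb_N^{-\sigma}|\tilde c-\bar c_k|^\sigma(1+|\bar c_k|)^\sigma.$$
Run (3) from $c$ and from $\bar c_j$ with the same features. Summing these bounds, and using (5) and the Cauchy–Schwarz inequality, we obtain
$$|g_j(c)-\bar g_j|\le Cb_N^{-\sigma}(1+|c|)^\sigma.\tag{8}$$

*Step 2: telescoping.* For fixed $M$ and $j\le J-M$, the Markov property gives
$$\bar g_{j+1}-\bar g_j=\mathbb E\big[(1-\chi_j)\chi_{j+1}\cdots\chi_{j+M-1}\,g_{j+M}(\bar c_{j+M})\big].$$
By (5), $\mathbb E[(1+|\bar c_{j+M}|)^\sigma\mid\bar c_j]\le C(q^{M/2}|\bar c_j|^\sigma+1)$. By (7) and (8), replacing $g_{j+M}(\bar c_{j+M})$ by $\bar g_{j+M}$ therefore costs at most $C(q^{M/2}+b_N^{-\sigma})/N$. Also $|\bar g_{j+1}-\bar g_j|\le C/N$ for all $j$.

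For $x\in\mathbb R^m$ and a constant matrix $\vartheta$, put $x_k=A_{k-1}\cdots A_0x$ and
$$\hat\chi_k=\prod_{i,j}\cos\big(\vartheta^{ij}[\Phi_kx_k]^i\,x_k^j\cos U_k^{ij}\big),\qquad \Psi_M(\vartheta)=\int\mathbb E\big[(1-\hat\chi_0)\hat\chi_1\cdots\hat\chi_{M-1}\big]\,\nu(dx).$$
Suppose the step function is constant on $[j/N,(j+M)/N]$. Given $\bar c_j=b_Nx$, the conditional mean of $(1-\chi_j)\chi_{j+1}\cdots\chi_{j+M-1}$ converges to the integrand above, locally uniformly in $x$. The first bound in (7) and the tail bound control small and large $|x|$. Theorem 2.1(b) now yields
$$N(\bar g_{j+1}-\bar g_j)=\Psi_M(\vartheta(j/N))\,\bar g_j+O(q^{M/2})+o(1),\tag{9}$$
uniformly over all but $O(M)$ indices $j$.

Almost surely $x_k\to0$ exponentially fast. By dominated convergence, $\Psi_M$ converges to
$$\Psi(\vartheta)=\int\mathbb E\Big[(1-\hat\chi_0)\prod_{k\ge1}\hat\chi_k\Big]\,\nu(dx).\tag{10}$$
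We solve (9) backwards from $\bar g_J=1$, and let $N\to\infty$ and then $M\to\infty$. This gives
$$\bar g_0\to\exp\Big(-\int_0^T\Psi(\vartheta(t))\,dt\Big).$$
The function $\Psi$ is real, even and locally bounded. The scaling of $\nu$ makes it homogeneous of degree $\kappa/2=\alpha$. Lévy's continuity theorem identifies the limit as a symmetric $\alpha$-stable process.

*Step 3: nondegeneracy.* Let $\vartheta^{ij}\ne0$ for some $i,j$. By Theorem 2.1(b), the measure $\mu=\nu\otimes\mathbb P$ is invariant under the shift $(x,U_0,U_1,\dots)\mapsto(A_0x,U_1,\dots)$. Let $E_k$ be the event that $k$ is the last index with $|\hat\chi_k|\le1/2$. These events are disjoint and have equal measure. Telescoping and invariance give
$$\sum_{l=1}^M\Psi_l(\vartheta)=\int\Big(1-\prod_{k<M}\hat\chi_k\Big)\,d\mu\ge\frac M2\,\mu(E_0).$$
Hence $\Psi(\vartheta)\ge\mu(E_0)/2$.

The measure $\nu$ is nonzero and invariant under permutations of the coordinates, so it charges $\{x^j\ne0\}$. For such $x$, the argument of the $(i,j)$ cosine in $\hat\chi_0$ is almost surely nonzero. Integrating along rays shows that $\mu(|\hat\chi_0|\le1/2)>0$. Since $\hat\chi_k\to1$, this set is covered by $\bigcup_kE_k$ up to a null set. So $\mu(E_0)>0$. ∎

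### D.2 Convergence of the iterates

Let $V(x)=|x|^2/2+h(x)$. The rescaled weights satisfy
$$X_{k+1}=X_k-N^{-1}\nabla V(X_k)-\eta N^{-1/\alpha}\Gamma_d^{1/2}\xi(c_k,u_k),$$
and $X_0\to0$ in probability. On the event that no time fails in Section C.3, we have for $1\le k\le TN$
$$|\xi(c_k,u_k)-\bar\xi_k|\le C\big(\Delta_k+N^{-1}(1+|\bar c_k|)\big)\big(1+|\bar c_k|+\Delta_k\big).$$
By (6) and Cauchy–Schwarz, the $\sigma$-th moment of the right side is at most $C(q^{k/2}+N^{-\sigma})$. The sum of these terms, multiplied by $N^{-1/\alpha}$, thus has $\sigma$-th moment $O(N^{1-\sigma-\sigma/\alpha})$. This tends to zero by the choice of $\sigma$. The term $k=0$ is also negligible. Writing $X^N_t=X_{\lfloor Nt\rfloor}$, we get, uniformly in $t\le T$,
$$X^N_t=-\int_0^{\lfloor Nt\rfloor/N}\nabla V(X^N_s)\,ds-\eta\,\Gamma_d^{1/2}\mathrm L^N_t+o_{\mathbb P}(1).\tag{11}$$

The truncated variables $\bar\xi_k1_{|\bar\xi_k|\le r}$ are martingale differences. Doob's inequality and the tail bound, or the finite variance if $\alpha=2$, give
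$$\mathbb P\Big(\max_{k\le l}\Big|\sum_{j<k}\bar\xi_j\Big|>r\Big)\le Clr^{-\alpha}.$$
So $\sup_{t\le T}|\mathrm L^N_t|$ is tight. By stationarity, $\mathrm L^N$ is also close in $L^1$, in probability and uniformly in large $N$, to its step approximation on a fine fixed grid. With Lemma D.1, this shows that $\mathrm L^N\to\mathrm L$ in distribution in $L^1([0,T])$, jointly with finite-dimensional distributions.

For $z\in L^1$, let $x$ solve $x_t=z_t-\int_0^t\nabla V(x_s)\,ds$. By Gronwall's inequality, $z\mapsto x-z$ is Lipschitz from $L^1$ to $C([0,T])$. Gronwall's inequality also makes $\sup_t|X^N_t|$ tight, so the rounding in (11) is negligible. The continuous mapping theorem and the symmetry of $\mathrm L$ give (4).

The claims about $c$ follow from (6) and Theorem 2.1(b). ∎

## E Permanent Heavy Tails: Proof of Theorem 4.3

We use the following classical facts [PU10]. Let $f$ be a $C^2$ expanding circle map, let $\psi=\log|\zeta|$ be $C^2$, and write $\Lambda=\Lambda_{\mathcal L,\eta}$.

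- $\Lambda(\beta)$ is the leading eigenvalue of $\mathcal T_\beta\varphi(\theta')=\sum_{f\theta=\theta'}e^{\beta\psi(\theta)}\varphi(\theta)/|f'(\theta)|$, and it is continuous in $(f,\psi)$.
- There is a probability measure $\nu_\beta$ with $\mathcal T_\beta^*\nu_\beta=\Lambda(\beta)\nu_\beta$. By the Gibbs property, it gives an interval $J$ mass at most $C|J|^{\omega}$, for some $\omega>0$.
- $\log\Lambda$ is convex, and strictly so unless $\psi$ is cohomologous to a constant.

### E.1 The open set

The set $\mathcal U$ will be a small neighborhood of $(\mathcal L_*,1)$, where
$$\mathcal L_*=\tfrac12r^2\big(1-(A+r^{-\epsilon})\cos3\theta\big)\qquad(r\ge1),$$
extended smoothly to the disc. For this pair, $\zeta=Az$ with $z=\cos3\theta-\frac32i\sin3\theta$, and
$$f'(\theta)=1-\frac{18}{4+5\sin^23\theta}\in[-\tfrac72,-1].$$
The value $-1$ occurs only if $\cos3\theta=0$. In that case $f(\theta)=\theta\pm\pi/2$, where $f'=-7/2$. So $f$ uniformly expands the metric $|f'|^{1/2}|d\theta|$.

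The function $\log|z|$ is positive almost everywhere and vanishes at the fixed point $0$. It therefore has positive mean for the absolutely continuous invariant measure, and is not cohomologous to a constant. We can thus choose $A\in(0,1)$ so that $\Lambda(\kappa_0)=1$, and $\Lambda-1$ changes sign at $\kappa_0$. By continuity and convexity, (i) holds in a neighborhood, with $\Lambda<1$ on $(0,\kappa)$.

Put $s=\log r$ and $w=e^{-\epsilon s}$. For $(\mathcal L,\eta)\in\mathcal U$, a GD step multiplies $x$ by $\zeta\cdot\big(1+\frac wA(1+\upsilon)\big)$, for a function $\upsilon(\theta,s)$ that depends continuously on $(\mathcal L,\eta)$ in $C^2$. At $(\mathcal L_*,1)$ we have $\upsilon=-\epsilon\cos3\theta/(2z)$. Shrinking $\mathcal U$, we ensure that $\|\upsilon\|_{C^2}\le C\epsilon$, that $|\partial_s\upsilon|\le\epsilon^2$, and that $\|\zeta-Az\|_{C^2}\le\epsilon$.

We now parametrize the circle by arclength for the metric above, normalized to length $1$, and pass to the universal cover. GD becomes the map $G(\theta,s)=(\theta_1,s_1)$ given by
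$$\theta_1=f(\theta)+E_1,\qquad s_1=s+\psi(\theta)+\log(1+w/A)+E_2.\tag{12}$$
The $E_i$ and their first two derivatives are $O(\epsilon w)$, and $\partial_sE_i=O(\epsilon^2w)$. For small $\epsilon$, and with $\lambda>1$ and $C$ independent of $\epsilon$,
$$|\partial_\theta\theta_1|\ge\lambda,\qquad|\partial_s\theta_1|\le C\epsilon^2w,\qquad|\partial_\theta s_1|\le C,\qquad\tfrac12\le\partial_ss_1\le1-\epsilon w/3.\tag{13}$$
Since $|z|\ge1$, we also have $s_1\ge s+\log(A+w)-C\epsilon\ge\log(1+A)-C\epsilon>0$. So $\{s\ge0\}$ is forward invariant.

### E.2 A Markov chain of curves

Here a *standard pair* $\ell$ is a graph $s=\gamma(\theta)\ge0$ over an interval of length in $[2,4]$, together with a probability density $\rho$, such that
$$|\gamma'|\le K_1,\qquad\operatorname{Lip}\gamma'\le K_2,\qquad\operatorname{Lip}\log\rho\le K_3.$$
Decrease $\lambda$ slightly. By (13) and the chain rule, the corresponding quantities for the image under $G$ are at most $K_1/\lambda+C$, $K_2/\lambda+C(K_1)$ and $K_3/\lambda+C(K_1,K_2)$, once $\epsilon$ is small. We fix $K_1,K_2,K_3$ large, in this order and independently of $\epsilon$. The image can then be cut into boundedly many standard pairs, each with mass bounded below.

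Following the piece that contains the orbit gives a Markov chain $(\ell_k)$, with transition operator $\mathcal P$. The pair $\ell_k$ is the conditional law of the $k$-th iterate. The *height* $s(\ell)=\min\gamma$ has bounded increments along the chain.

Since $\Lambda(\kappa_0+1)>1$ at $(\mathcal L_*,1)$, there are $\theta_*$ and $l$, independent of $\epsilon$, with $\sum_{j<l}\psi(f^j\theta_*)\ge4K_1+2$. Every standard curve has a point above $\theta_*$. By (12), for small $\epsilon$, the coordinate $s$ of this point increases by at least $4K_1+1$ in $l$ steps. A standard curve oscillates by at most $4K_1$. We conclude:

$(\ast)$ From any pair, with probability bounded below, the height increases by at least $1$ in $l$ steps.

We now fix $\epsilon$, small enough also for Section E.4, and a point of $\mathcal U$.

### E.3 The tail bounds

Extend $\nu_\beta$ periodically and put $V_\beta(\ell)=\int e^{\beta\gamma}\rho\,d\nu_\beta$. This is comparable to $e^{\beta s(\ell)}$. For the map $(\theta,s)\mapsto(f(\theta),s+\psi(\theta))$, the eigenvalue equation would give $\mathcal PV_\beta=\Lambda(\beta)V_\beta$ exactly. The remaining terms of (12) move the endpoints of the image by $O(e^{-\epsilon s(\ell)})$ and change the integrand by a factor $1+O(e^{-\epsilon s(\ell)})$. By the bound on $\nu_\beta(J)$, there is $\omega_\beta>0$ such that
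$$\mathcal PV_\beta(\ell)=\Lambda(\beta)V_\beta(\ell)\big(1+O(e^{-\omega_\beta s(\ell)})\big).$$

Fix a positive $\beta\in(\kappa-\omega_\kappa,\kappa)$, so that $\Lambda(\beta)<1$. There are then $R$ and $q<1$ such that, above height $R$,
$$\mathcal PV_\beta\le qV_\beta,\qquad\mathcal P(V_\kappa+V_\beta)\le V_\kappa+V_\beta,\qquad\mathcal P(V_\kappa-V_\beta)\ge V_\kappa-V_\beta.\tag{14}$$
Start the chain on $\{s=0\}$. By the first inequality, $\sup_k\mathbb EV_\beta(\ell_k)<\infty$, and the chain visits $\mathcal K=\{\ell:s(\ell)\le R\}$ infinitely often. We enlarge $R$ so that $\mathbb P(\ell_k\in\mathcal K)\ge1/2$ for all $k$. Let $t$ be large.

*Upper bound.* By optional stopping and the second inequality of (14), an excursion from $\mathcal K$ exceeds height $t$ with probability at most $Ce^{-\kappa t}$. When it first does so, $V_\beta\le Ce^{\beta t}$. By the first inequality, its expected remaining time above $t$ is then at most $C\sum_jq^j$. Hence
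$$\sum_{j<k}\mathbb P(s(\ell_j)>t)\le Cke^{-\kappa t}.$$

*Lower bound.* Choose $R'>R$ such that $V_\kappa-V_\beta\ge1+\sup_{\mathcal K}V_\kappa$ above height $R'$. By $(\ast)$, there is $l'$ such that, from $\mathcal K$, the chain is above $R'$ after $l'$ steps with probability bounded below. By the third inequality of (14), it then exceeds $t$ before returning to $\mathcal K$ with probability at least $C^{-1}e^{-\kappa t}$.

A given visit above $t$ arises in this way from at most $l'$ starting times. At most $2l'$ starting times before $k$ produce their visit at time $k$ or later. Hence
$$\sum_{j<k}\mathbb P(s(\ell_j)>t)\ge C^{-1}ke^{-\kappa t}-2.$$

Pairs of bounded height form a compact set, modulo integer translations. So the time averages of the laws of $\ell_k$ have a limit point. Its barycenter $\pi$ is a $G$-invariant mixture of standard pairs, and it satisfies (iii).

### E.4 Convergence of almost every orbit

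We use a Hopf argument. By (13), for a large constant $C_1$ and small $\epsilon$, the cone $|d\theta|\le C_1\epsilon^2w|ds|$ is backward invariant. Here we use that $w$ changes by a factor $e^{O(\epsilon)}$ in one step. Vectors in this cone satisfy
$$|ds_1|\le(1-\epsilon w/4)\,|ds|.\tag{15}$$

Write $G^n=(\theta_n,s_n)$. The function $\theta_n$ restricts to a diffeomorphism on each horizontal line, so its level sets are graphs over $s\in[0,\infty)$. These level sets and their first $n$ images are tangent to the cone. Sliding along the level sets defines a map $p_n$ from a standard curve $\ell$ to the line $\{s=0\}$. It moves $\theta$ by at most $C_1\epsilon<1/2$, so its image covers the circle.

Let $\sigma$ be the arc from $x$ to $p_n(x)$, and put $I_k=\int_{G^k\sigma}w\,|ds|$. By (15), the vertical length of the arc drops by at least $\epsilon I_k/4$ at step $k$. Therefore
$$\sum_{k<n}I_k\le4s(x)/\epsilon.\tag{16}$$

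By (12), the values of $DG$ at the two ends of $G^k\sigma$ differ by $O(I_k)$. By (13), $DG$ uniformly contracts differences of slopes in $[-K_1,K_1]$. Consequently, the logarithms of the derivatives of $\theta_n$ along $\ell$ at $x$, and along $\{s=0\}$ at $p_n(x)$, differ by at most $C(1+\sum_{k<n}I_k)$. So the maps $p_n$ are bi-Lipschitz, with a constant that depends only on a bound for $s(\ell)$. Let $p$ be a uniform limit point of the $p_n$. It is bi-Lipschitz with the same constant.

Let $\varphi$ be a $C^1$ function with compact support on the half-cylinder $\{s\ge0\}$, and let $\varphi^+$ and $\varphi^-$ be its upper and lower time averages. Since $w$ is bounded below on the support of $\varphi$, we have $|\varphi(G^kx)-\varphi(G^kp_n(x))|\le C_\varphi I_k$. By (16) and passage to the limit,
$$\sum_{k\ge0}|\varphi(G^kx)-\varphi(G^kp(x))|<\infty.$$
Thus $\varphi^\pm\circ p=\varphi^\pm$.

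Let $\mathcal S$ be one of the invariant sets $\{\varphi^\pm>a\}$. Suppose that $\mathcal S$ and its complement both have positive measure on $\{s=0\}$. The uniform bounds on $p$ then keep $\ell(\mathcal S)$ away from $0$ and $1$ for all $\ell\in\mathcal K$. On the other hand, the preimages of the pieces $\ell_k$ shrink to points of the initial curve. By martingale convergence, $\ell_k(\mathcal S)$ tends to $0$ or $1$ almost surely. This contradicts the recurrence of $\mathcal K$.

So $\varphi^+$ and $\varphi^-$ are almost everywhere constant on $\{s=0\}$. Through $p$, they equal the same constants almost everywhere on every standard curve, and hence $\pi$-almost everywhere. By Birkhoff's theorem, both constants equal $\int\varphi\,d\pi$. Horizontal segments are standard curves, so Fubini's theorem and a countable dense family of functions $\varphi$ give (ii). ∎
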